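# The maximal order of multipoint methods with higher derivatives in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what order a deterministic method for a nonlinear equation can guarantee when it may evaluate the operator and its Fréchet derivatives of any order at arbitrary points. Let $n$ be the number of evaluations, and let the space be real and of dimension at least $2n+2$. For sufficiently smooth operators and $n\ge4$, the maximal order with one Jacobian is exactly $n(n-1)/2$. We construct optimal methods, prove their semilocal convergence for small initial residuals, and determine the optimal error, up to constants, for every concave modulus of continuity of a derivative of order at least two. With $c$ Jacobians and $\nu c$ evaluations, $\nu\ge4$, the maximal order for smooth operators lies between $\binom{\nu}{2}^c$ and $\binom{\nu+3}{2}^c$. Whichever derivatives are used, the order is at most $1.98^{\,n+1}$, so the scalar Kung–Traub efficiency 2 cannot be approached.

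**Keywords** Nonlinear equations in Banach spaces · Super-Halley method · Maximal order · Semilocal convergence · Kung–Traub problem

**Mathematics Subject Classification** 65J15 · 65H10 · 65Y20

## 1 Introduction

Let $X,Y$ be real Banach spaces, and consider the equation
$$F(x)=0,\qquad F:\Omega\subseteq X\to Y. \tag{1.1}$$
We call $F'$ the Jacobian and write $\Gamma=F'(x)^{-1}$. Wang, Shi and Kou [11] studied improved super-Halley methods for (1.1) whose steps use the four values
$$F(x),\qquad F'(x),\qquad F''\big(x-\tfrac13\Gamma F(x)\big),\qquad F(z), \tag{1.2}$$
where $z$ is an intermediate approximation. They proved convergence under a general continuity condition on $F'''$, and R-order $5+q$ when $F'''$ is Hölder continuous with exponent $q$. Their scheme supplements a single Jacobian with a shifted higher derivative and another function value. We determine how far this principle can be taken.

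For scalar equations the maximal order is known. Kung and Traub [8] reached order $2^{n-1}$ with $n$ evaluations, only one of them of $f'$. Colbrook [6] recently proved their conjecture that no choice of derivatives and points does better. Brent [2] used shifted derivatives to obtain, among other results, order $2b+2$ from $f(x)$, $f'(x)$ and $b$ values of $f''$.

Less is known for systems. Ullah, Serra-Capizzano and Ahmad [10] obtained order $3m$ in $m$ substeps with one inversion and higher derivatives, which is linear in the number of evaluations. Castro Marín [5] proved the bound $2^{n-1}$ for evaluations of $F$ and $F'$, with an improvement when they are paired. For one Jacobian that bound is still $2^{n-1}$. The lower bounds of Jang and Ryu [7] allow higher derivatives, but concern global rates for fixed-point problems.

In this paper we introduce methods that use one Jacobian, $a\ge1$ values of $F$ and $b\ge0$ values of $F''$. Let $\theta_1,\dots,\theta_b\in(0,1)$ be the zeros of the orthogonal polynomial of degree $b$ on $[0,1]$, for the weight $1$ if $a\ge2$ and the weight $1-t$ if $a=1$. Put
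$$\phi_i(t)=t\prod_{l=1}^i\frac{t-\theta_l}{1-\theta_l},\qquad \gamma_0(t)=x-t\,\Gamma F(x).$$
For $j=1,\dots,2b$ proceed as follows, with $i=\min(j,b)$. If $j\le b$, evaluate $F''$ at $v_j=\gamma_{j-1}(\theta_j)$. Let $B_i$ be the polynomial of degree less than $i$ with $B_i(\theta_l)=F''(v_l)$ for $l\le i$, and set
$$\begin{cases}
A_j(t)=F'(x)+\int_0^tB_i(u)\gamma_{j-1}'(u)\,du,\\[2pt]
R_j=F(x)+\int_0^1A_j(t)\gamma_{j-1}'(t)\,dt,\\[2pt]
\gamma_j(t)=\gamma_{j-1}(t)-\phi_i(t)\,\Gamma R_j.
\end{cases}\tag{1.3}$$
The integrands are polynomials, so the integrals are finite sums. Let $A=A_{2b}(1)$, or $A=F'(x)$ if $b=0$. The next iterate $x^+$ is given by
$$z_1=\gamma_{2b}(1),\qquad z_{i+1}=z_i-\sum_{k=0}^{2b}(I-\Gamma A)^k\,\Gamma F(z_i)\quad(1\le i<a),\qquad x^+=z_a. \tag{1.4}$$
Only $F'(x)$ is inverted.

We compare these methods with all deterministic methods that use $n$ evaluations. Order is measured by the worst-case error of a step on the classes of Section 2, with $Y=X$ and $\dim X\ge2n+2$. We prove the following.

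1. With one Jacobian, (1.3)–(1.4) has the least possible error, up to a constant, on each of these classes (Theorem 2). For smooth operators and $n\ge4$ the maximal order is $n(n-1)/2$.
2. With $c$ Jacobians and $n=\nu c$, $\nu\ge4$, the maximal order for smooth operators lies between $\binom\nu2^c$ and $\binom{\nu+3}2^c$ (Theorem 3). Repeating (1.3)–(1.4) is therefore optimal to within three evaluations per Jacobian.
3. Every method has order at most $1.98^{\,n+1}$ (Theorem 4).

In $\ell^2$ these bounds on the order also hold when the error constant may depend on the operator (Corollary 2). We count evaluations only, and not the cost of linear algebra.

## 2 Some preliminary results

Fix an open ball $\Omega$ with centre $x_0$, constants $\beta,M>0$ and an integer $r\ge2$. Fix also a concave nondecreasing function $\omega\ge0$ on $[0,\infty)$ that is positive on $(0,\infty)$. For $0<\eta\le1$, let $\mathcal F(\eta)$ consist of the $C^r$ operators $F:\Omega\to Y$ such that

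- (C1) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le\beta$;
- (C2) $\|\Gamma_0F(x_0)\|\le\eta$;
- (C3) $\|F^{(k)}(x)\|\le M$ for $x\in\Omega$ and $2\le k\le r$;
- (C4) $\|F^{(r)}(x)-F^{(r)}(y)\|\le\omega(\|x-y\|)$ for $x,y\in\Omega$.

Put $\Theta(t)=t^r\omega(t)$ and
$$E_{a,b}(t)=\begin{cases}
t^{a+1},&b=0,\\
t^{2b+2}+\Theta(t),&a=1,\ b\ge1,\\
\big(t^{2b+1}+\Theta(t)\big)\big(t^{2b+1}+\Theta(t)/t\big)^{a-1},&a\ge2,\ b\ge1.
\end{cases}\tag{2.1}$$

A *method* successively chooses points $y_l$ and integers $k_l\ge0$, receives the whole multilinear maps $F^{(k_l)}(y_l)$, and returns a point. Its choices are arbitrary functions of the previous answers and of the constants above, including $\eta$. Orders $k_l>r$ are allowed whenever the derivatives exist.

The method has *type* $(a,b,c)$ if it uses at most $a$ function values, at most $b$ derivatives of order at least two, and at most $c$ Jacobians. It has *order* $p$ if its worst-case distance from the solution over $\mathcal F(\eta)$ is $O(\eta^p)$ as $\eta\to0$.

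Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\Omega,\beta,M,r,\omega$, on the number of evaluations and, in Section 5, on $X$. They never depend on $F$, $\eta$ or the evaluation points.

For the lower bounds we need polynomials that satisfy prescribed derivative conditions and are not too small at a given point. We impose the conditions in consecutive pairs, as in the theorem of Atkinson and Sharma [1], and count sign changes as in the Budan–Fourier theorem.

Let $h$ be a real polynomial of degree $m$. Let $V_j(t)$ be the number of sign changes in $h^{(j)}(t),\dots,h^{(m)}(t)$, and put $Z_j(t)=V_j(t-)-V_j(t+)$.

**Lemma 1** *We have $Z_j\ge0$ and $\sum_tZ_0(t)=m$. The number $Z_0(t)$ is odd exactly when $h$ changes sign at $t$, and it is positive if $h(t)=0$. If $k\le m$ and $h^{(k)}(t)=h^{(k+1)}(t)=0$, then $Z_j(t)\ge2$ for all $j\le k$.*

*Proof* The parity of $V_j$ is determined by the sign of $h^{(j)}h^{(m)}$. Hence $Z_j(t)$ is odd exactly when $h^{(j)}$ changes sign at $t$.

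Let $j<m$. If $h^{(j)}(t)=0$, then $h^{(j)}h^{(j+1)}$ passes from negative to positive at $t$, so $Z_j(t)=Z_{j+1}(t)+1$. Otherwise $Z_j(t)$ is even and at least $Z_{j+1}(t)-1$. In both cases an even lower bound for $Z_{j+1}(t)$ is also one for $Z_j(t)$. The inequalities follow by descending from $Z_m=0$. Finally, $V_0(-\infty)=m$ and $V_0(+\infty)=0$. ∎

Call a polynomial *normalized* if its largest coefficient has modulus one.

**Lemma 2** *Let $J,H$ be disjoint finite sets. Let $t_j\in\mathbb R$ for $j\in J\cup H$, and let $m_j\ge1$ be integers for $j\in H$. Put $d_j=\min(1,|t_j|)$ and $\delta=\min_{j\in J}d_j$, with $\delta=1$ if $J$ is empty. There is a normalized polynomial $h$ of degree at most $D=|J|+2|H|$ such that*
$$h(t_j)=0\quad(j\in J),\qquad h^{(m_j)}(t_j)=h^{(m_j+1)}(t_j)=0\quad(j\in H), \tag{2.2}$$
$$|h(0)|\gtrsim\prod_{j\in J}d_j\prod_{j\in H}\max(d_j,\delta)^2. \tag{2.3}$$
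*The constant depends only on $D$.*

*Proof* Normalized polynomials of bounded degree form a compact set, so we may assume that the $t_j$ are distinct and nonzero. Take a normalized solution $h$ of (2.2) of least degree $m\le D$.

Call $j\in H$ *active* if $m_j\le m$, and let $N$ be the number of active indices. The inactive conditions hold for every polynomial of degree less than $m$. Minimality therefore gives $m\le|J|+2N$. By Lemma 1, $Z_0$ must equal $1$ at the points of $J$, $2$ at the active points, and $0$ elsewhere.

Write $h=\sum h_it^i$, and let $i(\rho)$ be an index maximizing $|h_i|\rho^i$. Integrating the logarithmic derivative of this maximum gives
$$-\log|h(0)|=\int_0^1i(\rho)\,\frac{d\rho}\rho. \tag{2.4}$$
For any $K>1$, the ratio of two nonzero terms $|h_i|\rho^i$ lies in $[1/K,K]$ only on a set of $d\rho/\rho$-measure at most $2\log K$. Choose $K$ large in terms of $D$. Outside a set of bounded measure, the values $h^{(j)}(\pm\rho)$ for $j\le i=i(\rho)$ then have the signs of the corresponding derivatives of $h_it^i$. These signs alternate at $-\rho$ and agree at $\rho$.

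For almost all such $\rho$, summation over $(-\rho,\rho)$ gives
$$\sum Z_0=i+\sum Z_i\ge i,\qquad\text{and}\qquad \sum Z_0=1+\sum Z_1\quad\text{if }i\ge1.$$
Since $Z_1\ge2$ at every active point, the second identity forces a point of $J$ to lie in $(-\rho,\rho)$. Thus $i\ge1$ implies $\rho>\delta$, and
$$i(\rho)\le\#\{j\in J:d_j<\rho\}+2\,\#\{j\in H:\max(d_j,\delta)<\rho\}.$$
Insert this in (2.4), using $i(\rho)\le D$ on the exceptional set. ∎

**Lemma 3** *Let $t_1,\dots,t_b\in\mathbb R$, and let $k_1,\dots,k_b\ge2$ be integers. There are polynomials $g$ and, if $b\ge1$, $\tilde g$, with bounded coefficients and divisible by $t^2$, such that*

(a) *$\deg g\le2b+2$, $\ g^{(k_j)}(t_j)=g^{(k_j+1)}(t_j)=0$ for all $j$, and $g(1),\,g'(1)\gtrsim1$;*

(b) *$\deg\tilde g\le2b+1$, $\ \tilde g^{(k_j)}(t_j)=0$ for all $j$, and $|\tilde g(1)|+|\tilde g'(1)|\gtrsim1$.*

*The constants depend only on $b$.*

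*Proof* Again we may assume that the points are distinct. Take a normalized $f$ of least degree $m\le2b$ with $f^{(k_j-2)}(t_j)=f^{(k_j-1)}(t_j)=0$ for all $j$. Call a pair active if $k_j-2\le m$. The count in the preceding proof shows that $Z_0$ takes only the values $0$ and $2$. So we may assume $f\ge0$.

Let $g''=f$ and $g(0)=g'(0)=0$. By compactness, $g'(1)=\int_0^1f$ and $g(1)=\int_0^1(1-t)f$ are bounded below. This proves (a).

For (b), omit the condition $f^{(k_b-1)}(t_b)=0$. Now $m\le2b-1$ and $m\le2N+1$, where $N$ counts the active complete pairs. By Lemma 1, $f$ changes sign at most once. Hence $\lambda f\ge0$ for some normalized $\lambda$ of degree at most one, and compactness gives $\int_0^1\lambda f\gtrsim1$. Define $\tilde g$ from $f$ as before. The last integral is a combination of $\tilde g(1)$ and $\tilde g'(1)$ with bounded coefficients. ∎

## 3 Recurrence relations for the methods

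Assume (C3) and (C4). Let $x^*$ be a solution near $x_0$, let $\varepsilon=\|x-x^*\|$ be small, and suppose $\|\Gamma\|\le2\beta$. Write $\Theta=\Theta(\varepsilon)$, so that $\Theta=O(\varepsilon^2)$.

Call a polynomial curve $\gamma(t)=x+\sum_{l\ge1}g_lt^l$ of bounded degree *admissible* if $g_l=O(\varepsilon^l+\Theta)$ for each $l$. Gaussian quadrature keeps its full accuracy along such curves.

**Lemma 4** *Suppose that $\gamma=\gamma_{j-1}$ is admissible, and let $i=\min(j,b)$. Then $\|F(\gamma(1))-R_j\|\lesssim\varepsilon^{i+2}+\Theta$. If $i=b$, then*
$$\|F(\gamma(1))-R_j\|\lesssim\varepsilon^{\mu}+\Theta, \tag{3.1}$$
*where $\mu=2b+2$ for $a=1$ and $\mu=2b+1$ for $a\ge2$. If $i=b$ and $a\ge2$, then also*
$$\|F'(\gamma(1))-A_j(1)\|\lesssim\varepsilon^{2b+1}+\Theta/\varepsilon. \tag{3.2}$$

*Proof* Every correction made after $v_l$ is chosen vanishes at $\theta_l$. Hence $\gamma(\theta_l)=v_l$ for $l\le i$, and $B_i$ interpolates $F''\circ\gamma$. With $\Delta=F''\circ\gamma-B_i$, integration gives
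$$F'(\gamma(1))-A_j(1)=\int_0^1\Delta(t)\gamma'(t)\,dt,\qquad
F(\gamma(1))-R_j=\int_0^1\Delta(t)\big[\gamma'(t),\gamma(1)-\gamma(t)\big]dt. \tag{3.3}$$

Say that a polynomial of bounded degree has *grade* $k$ if its coefficient of $t^l$ is $O(\varepsilon^{k+l})$ for every $l$. Grades add under bounded multilinear products. The quotient on division by a fixed scalar polynomial of degree $i$ has its grade raised by $i$.

Write $\gamma=x+\tilde\gamma+O(\Theta)$ coefficientwise, where $\tilde\gamma$ has grade $0$ and $\tilde\gamma(0)=0$. Expand $F''$ at $x$ to degree $r-2$. By (C3), (C4) and the concavity of $\omega$, the function $F''\circ\gamma$ differs on $[0,1]$ from a polynomial of grade $0$ by $O(\Theta/\varepsilon^2)$. Interpolation at fixed nodes is a bounded operation, so
$$\Delta=\psi\tilde\Delta+O(\Theta/\varepsilon^2),\qquad\psi(t)=\prod_{l\le i}(t-\theta_l),$$
where $\tilde\Delta$ has grade $i$. Up to $O(\Theta)$, both $\gamma'$ and $(\gamma(1)-\gamma(t))/(1-t)$ have grade $1$. The integrals in (3.3) are therefore
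$$\int_0^1\psi D_1\,dt+O(\Theta/\varepsilon)\qquad\text{and}\qquad\int_0^1\psi\,(1-t)D_2\,dt+O(\Theta),$$
with $D_1$ of grade $i+1$ and $D_2$ of grade $i+2$. This proves the first assertion.

Let $i=b$. For the weight $1$, orthogonality removes the terms of $D_1$ of degree below $b$ and those of $D_2$ of degree below $b-1$. For the weight $1-t$, it removes the terms of $D_2$ of degree below $b$. This gives (3.1) and (3.2). ∎

**Lemma 5** *For sufficiently small $\varepsilon$, the step (1.3)–(1.4) is well defined and $\|x^+-x^*\|\lesssim E_{a,b}(\varepsilon)$.*

*Proof* If $\|w-x^*\|=O(\varepsilon)$, then (C3) gives
$$\|w-\Gamma F(w)-x^*\|\lesssim\varepsilon\|w-x^*\|. \tag{3.4}$$
This settles the case $b=0$. For $b\ge1$, put $w_j=\gamma_j(1)$. We show by induction that

(I) $\gamma_j$ is admissible;

(II) $\|w_j-x^*\|\lesssim\varepsilon^{\min(j+2,\mu)}+\Theta$.

Both hold for $j=0$ by (3.4). Since $w_j=w_{j-1}-\Gamma R_j$, we have
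$$\|w_j-x^*\|\lesssim\varepsilon\|w_{j-1}-x^*\|+\|F(w_{j-1})-R_j\|,$$
and Lemma 4 gives (II). Consequently $\Gamma R_j=w_{j-1}-w_j=O(\varepsilon^{i+1}+\Theta)$. As $\phi_i$ has degree $i+1$, (I) follows. All evaluation points lie within $O(\varepsilon)$ of $x$, and hence in $\Omega$. Taking $j=2b$ settles the case $a=1$.

Let $a\ge2$. By (3.2) and (II) with $j=2b-1$,
$$\|A-F'(x^*)\|\lesssim\varepsilon^{2b+1}+\Theta/\varepsilon.$$
In particular $K=I-\Gamma A=O(\varepsilon)$. If $\bar A_i$ is the mean of $F'$ on the segment from $x^*$ to $z_i$, then
$$z_{i+1}-x^*=\Big[K^{2b+1}+\sum_{k=0}^{2b}K^k\Gamma(A-\bar A_i)\Big](z_i-x^*).$$
The error of $z_1$ is $O(\varepsilon^{2b+1}+\Theta)$. By induction, each further substep multiplies it by $O(\varepsilon^{2b+1}+\Theta/\varepsilon)$. ∎

## 4 Semilocal convergence

### 4.1 Convergence theorem

**Theorem 1** *There are $\eta_0,C>0$, depending only on $a,b,r,\beta,M,\omega$ and the radius of $\Omega$, with the following property. If $\eta\le\eta_0$ and $F\in\mathcal F(\eta)$, then (1.1) has a solution $x^*\in\overline{B(x_0,2\eta)}$, unique in $\Omega\cap B(x_0,1/(M\beta))$. The iterates $x_k$ of (1.3)–(1.4) are well defined, converge to $x^*$, and satisfy*
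$$\|x_{k+1}-x^*\|\le C\,E_{a,b}(\|x_k-x^*\|). \tag{4.1}$$

*Proof* Take $\eta_0$ so small that $8M\beta\eta_0\le1$ and $\overline{B(x_0,4\eta_0)}\subset\Omega$. The derivative of $x\mapsto x-\Gamma_0F(x)$ has norm at most $M\beta\|x-x_0\|$. This map is therefore a contraction of $\overline{B(x_0,2\eta)}$ into itself, and it strictly decreases distances in $\Omega\cap B(x_0,1/(M\beta))$. Existence and uniqueness follow.

The Banach lemma gives $\|F'(x)^{-1}\|\le2\beta$ whenever $\|x-x^*\|\le2\eta$. Since $E_{a,b}(t)=O(t^2)$, we may decrease $\eta_0$ so that Lemma 5 applies to all such $x$ and each step at least halves the error. Induction completes the proof. ∎

### 4.2 R-order of convergence

Let $\omega(t)=Lt^q$ with $0\le q\le1$, and put $s=r+q$. Then $E_{a,b}(t)\asymp t^p$ on $(0,1]$, where
$$p=\begin{cases}a+1,&b=0,\\ \min(2b+2,s),&a=1,\ b\ge1,\\ \min(2b+1,s)+(a-1)\min(2b+1,s-1),&a\ge2,\ b\ge1.\end{cases}\tag{4.2}$$
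By (4.1), $\|x_k-x^*\|\le K^{-1}(2K\eta)^{p^k}$ for some constant $K$. So the R-order is at least $p$. For $s\ge2b+2$, the last line of (4.2) equals $a(2b+1)$.

## 5 Maximal order

In this section $Y=X$ and $\dim X\ge2n+2$, where $n$ bounds the number of evaluations.

### 5.1 Construction of unfavourable operators

We build the operator while the method runs. The use of directions orthogonal to all past queries is familiar from lower bounds in optimization [4, 9].

Translate $x_0$ to $0$. Choose a subspace $W$ of dimension $2n+2$, an inner product on $W$, and a bounded projection of $X$ onto $W$. Functions on $W$ are extended to $X$ through this projection, and $y_l$ now denotes the projection of the $l$th query point. We take $n$ to be the number of queries actually made, and treat the output as a last point $y_{n+1}$.

Once $y_l$ has been named, choose a unit vector $u_l\in W$ orthogonal to $u_1,\dots,u_{l-1}$ and to $y_1,\dots,y_l$. Choose also a $C^\infty$ real function $f_l$ that depends only on the coordinates $\langle u_j,x\rangle$, $j<l$, and satisfies
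$$f_l^{(k_j)}(y_j)=0\qquad(j<l). \tag{5.1}$$
Answer the query using
$$F_l(x)=x-\sum_{j\le l}f_j(x)u_j.$$
By (5.1), the final operator $F=F_{n+1}$ gives the same answers. The zero of $F_l$ is
$$\xi_l=\sum_{j\le l}\sigma_ju_j,\qquad\text{where}\quad\sigma_l=f_l(\xi_{l-1}).$$
Since $\langle u_{n+1},y_{n+1}\rangle=0$, the error of the method on $F$ satisfies
$$\text{error}\ \gtrsim|\sigma_{n+1}|. \tag{5.2}$$

Each $f_l$ specified below has bounded derivatives on $\Omega$ up to order $r$, and its $r$th derivative has modulus of continuity $O(\omega)$. For polynomials of bounded degree and coefficients this holds because $\omega(t)\gtrsim t$ on bounded intervals.

We always multiply the specified function by a small fixed $\kappa>0$, and reduce it further if necessary so that $|\sigma_l|\le\kappa\eta$. This affects only the constants in the lower bounds below, all of which are $O(\eta)$. It ensures $|f_l(0)|\le C\kappa\eta$ and $\|F'-I\|\le C\kappa$, with $C$ independent of $\kappa$. Hence $(2/\beta)F\in\mathcal F(\eta)$ for small $\kappa$. The factor $2/\beta$ is understood in all answers.

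To check (5.1) we use the product rule. If $f(x)=\langle u,x\rangle h(\langle v,x\rangle)$ and $t=\langle v,y\rangle$, then $f^{(k)}(y)=0$ provided that
$$\langle u,y\rangle h^{(k)}(t)=0\qquad\text{and, if }k\ge1,\qquad h^{(k-1)}(t)=0. \tag{5.3}$$

Part (b) of the next lemma adapts Colbrook's argument [6, Sect. 3.3] and is needed only for Theorem 4. It uses the following result [6, Lemma 2.1]. Let $1\le m\le d$. If an $m$-dimensional space of complex polynomials of degree at most $d$ has a nonzero member with $m$ zeros, counted with multiplicity, in a closed disc of radius $\rho$, then the Wronskian of the space has a zero in the concentric closed disc of radius $C(d,m)\rho$.

**Lemma 6** *At step $l$, let $I\subseteq\{1,\dots,l-1\}$ and let $m_j\ge0$ be integers for $j\in I$. There is $v=\sum_{j<l}\alpha_ju_j$ with $|\alpha_j|\le1$ such that, for $t_j=\langle v,y_j\rangle$ and $t^*=\langle v,\xi_{l-1}\rangle$,*

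(a) *$|t^*-t_j|\gtrsim|\sigma_j|$ for all $j<l$;*

(b) *some normalized real polynomial $g$ of degree at most $n$ satisfies $g^{(m_j)}(t_j)=0$ for $j\in I$ and $|g(t^*)|\gtrsim\prod_{j\in I}|\sigma_j|$.*

*Proof* Let $\mathcal V_{j,d}$ be the space of polynomials of degree at most $d$ that satisfy the conditions in (b) with indices at most $j$. Let $\mathcal Z_j$ consist of $t_j$ and the zeros of the Wronskians of the nonzero spaces $\mathcal V_{j,d}$, $d\le n$. This set has bounded size. It depends only on $\alpha_1,\dots,\alpha_{j-1}$, because $y_i$ is orthogonal to $u_i,u_{i+1},\dots$.

On the other hand, $t^*=\sum\alpha_j\sigma_j$. Choose the $\alpha_j$ independently and uniformly in $[-1,1]$. Integration in $\alpha_j$ shows that $\operatorname{dist}(t^*,\mathcal Z_j)<\lambda|\sigma_j|$ has probability $O(\lambda)$. For a small fixed $\lambda$, some choice avoids all these events. This gives (a).

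Let $g$ be a normalized real solution of all the conditions, of least degree $d$. Then $\dim\mathcal V_{l-1,d}=1$, and each condition lowers the dimension by at most one. So there are distinct $j(1),\dots,j(d)\in I$ with $\dim\mathcal V_{j(m),d}=m$. By the quoted result, the $m$th nearest zero of $g$ to $t^*$ is at a distance $\rho_m\gtrsim|\sigma_{j(m)}|$. Since $t^*$ is bounded, factoring $g$ gives $|g(t^*)|\gtrsim\prod_m\min(1,\rho_m)$. As $|\sigma_j|\le1$, (b) follows. ∎

### 5.2 One Jacobian

**Theorem 2** *Let $a\ge1$, $b\ge0$ and $n=a+b+1$. For every method of type $(a,b,1)$ and every $0<\eta\le1$, there is a $C^\infty$ operator in $\mathcal F(\eta)$ on which the error is $\gtrsim E_{a,b}(\eta)$. Hence, for small $\eta$, the least worst-case error is $\asymp E_{a,b}(\eta)$, and (1.3)–(1.4) attains it up to a constant.*

*Proof* Let $l_0$ be the first index by which both a function value and the Jacobian have been requested, or the output index if there is none. For $l\le l_0$, take $f_l=\eta$ if no function value precedes step $l$, and $f_l=\langle u_{l-1},x\rangle$ otherwise. In the second case no Jacobian precedes step $l$. So (5.1) holds, and $\sigma:=\sigma_{l_0}\asymp\eta$. If $l_0$ is the output index, we are done.

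Otherwise put $t(x)=\langle u_{l_0},x\rangle/\sigma$. This function vanishes at $y_1,\dots,y_{l_0}$ and equals $1$ at $\xi_l$ for $l\ge l_0$. Let $l_1<\dots<l_{a'}$ be the indices of the remaining function values and of the output, so that $1\le a'\le a$. At all other remaining steps take $f_l=0$. At step $l_i$ we use whichever of two candidates gives the larger $|\sigma_{l_i}|$, reducing it if necessary so that $|\sigma_{l_i}|\le\sigma$.

*Polynomial candidates.* Suppose that $b_i$ higher derivatives precede step $l_i$. Let $g_i,\tilde g_i$ be given by Lemma 3 for their orders and the points $t(y_j)$. At $l_1$ take
$$\sigma^{2b_1+1}\tilde g_1(t(x))\quad\text{if }b_1\ge1\text{ and }|\tilde g_1(1)|\ge|\tilde g_1'(1)|,\qquad \sigma^{2b_1+2}g_1(t(x))\quad\text{otherwise}.$$
At $l_i$, $i\ge2$, take
$$\langle u_{l_{i-1}},x\rangle\,\sigma^{2b_i+1}g_i'(t(x)).$$
There is one exception. If $b_1\ge1$, $|\tilde g_1(1)|<|\tilde g_1'(1)|$ and $l_2=l_1+1$, then at $l_2$ take
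$$\langle u_{l_1},x\rangle\,\sigma^{2b_1}\tilde g_1'(t(x)).$$

These polynomials have bounded coefficients in $x$. They satisfy (5.1) by Lemma 3 and (5.3). In the exceptional case this uses the fact that all earlier points are orthogonal to $u_{l_1}$. Let $d_i$ be the power of $\sigma$ in the candidate at $l_i$. The accompanying polynomial in $t$ has modulus $\gtrsim1$ at $t=1$.

*Cut-off candidates.* Fix a smooth function $\chi$ on $W$ that equals $1$ for $|x|\le5/4$ and $0$ for $|x|\ge7/4$. For $l=l_i$, let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_{l-1}$. Among $\rho=2^{-1}\sigma,\dots,2^{-n-1}\sigma$ there is one for which no earlier point satisfies $\rho<|\Pi(y_j-\xi_{l-1})|\le2\rho$.

The function $\chi_l(x)=\chi(\Pi(x-\xi_{l-1})/\rho)$ is then constant near each earlier point and vanishes near $y_1,\dots,y_{l_0}$. Take
$$\Theta(\rho)\chi_l(x)\quad(i=1),\qquad \frac{\Theta(\rho)}\rho\langle u_{l_{i-1}},x\rangle\chi_l(x)\quad(i\ge2).$$
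These functions vanish at all earlier function points and near the Jacobian point, and they are affine near every other earlier point. So (5.1) holds.

Their derivatives of order $k\le r+1$ are $O(\Theta(\rho)\rho^{-k})$. The $r$th derivative therefore has modulus of continuity $O(\omega(\rho)\min(1,t/\rho))$, which is $O(\omega(t))$ by concavity. Also $\Theta(\rho)\asymp\Theta(\eta)$.

*The error.* With $\Theta=\Theta(\eta)$, (5.2) shows that the error is
$$\gtrsim(\eta^{d_1}+\Theta)\prod_{i=2}^{a'}(\eta^{d_i}+\Theta/\eta),\qquad d_1\le2b+2,\quad d_i\le2b+1\ \ (i\ge2). \tag{5.4}$$
This is $\gtrsim E_{a,b}(\eta)$ if $b=0$, if $a'=1$, or if $d_1\le2b+1$. In the remaining case $b_1=b\ge1$ and the exception applies, so $d_2=2b$. The identity
$$(\eta^{2b+2}+\Theta)(\eta^{2b}+\Theta/\eta)=(\eta^{2b+1}+\Theta)(\eta^{2b+1}+\Theta/\eta)$$
then gives the same conclusion. Theorem 1 provides the matching upper bound. ∎

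**Corollary 1** *For $n\ge4$, a method with $n$ evaluations, at most one of them a Jacobian, has order at most $n(n-1)/2$. This order is attained if $r\ge n+1$.*

*Proof* The construction does not need $a$ and $b$ in advance, so we may use the numbers that actually occur. If no function value or no Jacobian is requested, the error is $\gtrsim\eta$. Otherwise $a+b\le n-1$, and the polynomial candidates alone give an exponent at most
$$\max\{a+1,\ 2b+2,\ a(2b+1)\}.$$
The first two numbers are at most $2n-2\le n(n-1)/2$. The integers $2a$ and $2b+1$ have sum at most $2n-1$, so their product is at most $n(n-1)$. Equality holds when $\{2a,2b+1\}=\{n-1,n\}$, and Theorem 1 then gives the stated order. ∎

### 5.3 Several Jacobians

**Theorem 3** *Let $c\ge1$. A method of type $(a,b,c)$ has order at most $\big[2(a/c+2)(b/c+1)\big]^c$. A method with $n$ evaluations, at most $c$ of them Jacobians, has order at most $\big[(n/c+2)^2/2\big]^c$. If $n=\nu c$ for an integer $\nu\ge4$, and $r\ge\nu+1$, the supremum $p^*$ of the orders of such methods satisfies*
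$$\binom\nu2^{c}\le p^*<\binom{\nu+3}2^{c}. \tag{5.5}$$

*Proof* Both bounds increase with their integer parameters, so let $a,b,c$ be the numbers that actually occur. Let $j_1<\dots<j_c$ be the Jacobian indices, and put $j_{c+1}=n+1$. Let $\pi(l)$ be the last index $j<l$ with $k_j\le1$. Give the index $j$ the weight $w_j=\min(k_j,2)$, and put $w_{n+1}=1$.

Define exponents by $p_l=1$ for $l\le j_1$ and
$$p_l=p_{\pi(l)}+S_i+2b(l)\tau_i\quad(j_i<l\le j_{i+1}),\qquad\tau_i=p_{j_i},\qquad S_i=\sum_{j\le j_i}w_jp_j, \tag{5.6}$$
where $b(l)$ counts the higher derivatives strictly between $j_i$ and $l$. Note that $1=\tau_1\le\tau_2\le\cdots$.

*Step 1: we can arrange $|\sigma_l|\gtrsim\eta^{p_l}$.* If no function value precedes step $l$, take $f_l=\eta$. Otherwise take $v$ from Lemma 6(a), and apply Lemma 2 with the origin moved to $t^*$. Let $J$ consist of the earlier Jacobians, and let $H$ consist of the earlier higher derivatives, with $m_j=k_j-1$. Put
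$$f_l(x)=\langle u_{\pi(l)},x\rangle\,h(\langle v,x\rangle).$$
All earlier function and Jacobian points are orthogonal to $u_{\pi(l)}$. So (5.3) gives (5.1), and $|\sigma_l|\gtrsim|\sigma_{\pi(l)}h(t^*)|$.

Up to the first Jacobian, (2.3) gives $|h(t^*)|\gtrsim1$. In particular the error is $\gtrsim\eta$ if there is no Jacobian. For $j_i<l\le j_{i+1}$, induction gives $d_j\gtrsim\eta^{p_j}$ and $\delta\gtrsim\eta^{\tau_i}$. Using $d_j$ in (2.3) for $j\le j_i$, and $\delta$ for later $j$, we obtain $|h(t^*)|\gtrsim\eta^{S_i+2b(l)\tau_i}$. This proves the claim. By (5.2), it remains to bound $\tau_{c+1}$.

*Step 2: growth between two Jacobians.* Put $Y_i=S_i/\tau_i\ge1$. Suppose that $a_i$ function values and $b_i$ higher derivatives lie strictly between $j_i$ and $j_{i+1}$. Mark these function values and the index $j_{i+1}$, giving $N=a_i+1$ marked indices.

Let $e_k=Y_i+2b(l)$ at the $k$th marked index $l$, and let $e_0=Y_i$. By (5.6), this index has exponent $\tau_iT_k$, where
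$$T_k=1+e_1+\dots+e_k,\qquad T:=T_N=\tau_{i+1}/\tau_i.$$
The higher derivatives between the $(k-1)$st and $k$th marked indices have exponents $\tau_i(T_{k-1}+e)$, for $e=e_{k-1},e_{k-1}+2,\dots,e_k-2$. Here $j_i$ serves as the zeroth marked index. Since $2e\le((e+2)^2-e^2)/2$, summation by parts gives
$$\begin{aligned}
TY_{i+1}&\le e_0+\sum_{k=1}^N(e_k-e_{k-1})T_{k-1}+\frac{e_N^2}2+T\\
&=(e_N+1)T-\sum_{k=1}^{N-1}e_k^2-\frac{e_N^2}2.
\end{aligned}$$
Put $\lambda_i=e_N+1-Y_{i+1}=Y_i-Y_{i+1}+2b_i+1$. The Cauchy–Schwarz inequality yields
$$\lambda_iT\ge\sum_{k=1}^{N-1}e_k^2+\frac{e_N^2}2\ge\frac{(T-1)^2}{N+1}.$$
Hence $\lambda_i\ge0$ and
$$\tau_{i+1}/\tau_i\le(N+1)\lambda_i+2\le(a_i+2)(\lambda_i+1). \tag{5.7}$$

*Step 3: summation.* If $b_0$ higher derivatives precede $j_1$, then $Y_1=1+2b_0$. Since $Y_{c+1}\ge1$, telescoping gives $\sum\lambda_i\le2b+c$. Multiply the inequalities (5.7) and use the inequality of arithmetic and geometric means:
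$$\tau_{c+1}\le\Big[\Big(\frac ac+2\Big)\Big(\frac{2b}c+2\Big)\Big]^c\le\Big[\frac12\Big(\frac nc+2\Big)^2\Big]^c.$$
Finally, $(\nu+2)^2/2<\binom{\nu+3}2$. The lower bound in (5.5) is attained by $c$ steps of the method in Corollary 1, with $\nu$ evaluations each. ∎

### 5.4 Unrestricted evaluations

Theorem 3 is strongest when there are many evaluations per Jacobian. The next bound does not depend on their proportion.

**Theorem 4** *Every method with $n$ evaluations has order at most $1.98^{\,n+1}$.*

*Proof* We again assign exponents $p_l$ with $|\sigma_l|\gtrsim\eta^{p_l}$. Up to and including the first function value, take $f_l=\eta$ and $p_l=1$. If no function value is requested, we are done.

Divide the queries from the first function value onwards into stages. Each stage is a function value followed by $d\ge0$ derivatives of positive order. At the start of a stage, let $P$ be the exponent of its function value. Let $Q$ and $U$ be the sums of the exponents of all earlier derivatives and all earlier function values, respectively. The assignments below never decrease $P$.

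For the $j$th index $l$ after this function value, $1\le j\le d+1$, we have three choices.

- If $j=1$, take $f_l=\langle u_{l-1},x\rangle g(\langle v,x\rangle)$. Here Lemma 6(b) is applied to the derivative indices $i$, with $m_i=k_i-1$. This gives the exponent $P+Q$.
- Take $f_l=g(\langle v,x\rangle)$, with Lemma 6(b) applied to all earlier indices $i$ and $m_i=k_i$. This gives the sum of all earlier exponents.
- Take $f_l=h(\langle v,x\rangle)$, with $v$ from Lemma 6(a) and $h$ from Lemma 2 centred at $t^*$. Let $J$ consist of the function values and $H$ of the derivatives, with $m_i=k_i$. Since $\delta\gtrsim\eta^P$, this gives $(2j-1)P+2Q+U$.

Each choice satisfies (5.1). We may therefore assign to $j=1,2,3$ the exponents
$$P+Q,\qquad2P+2Q+U,\qquad\min\{4P+4Q+2U,\ 5P+2Q+U\},$$
and to $j\ge4$ the exponent $(2j-1)P+2Q+U$. After the stage, $P$ becomes the exponent for $j=d+1$, the first $d$ exponents are added to $Q$, and the old $P$ is added to $U$.

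Consider $V=20P+21Q+9U$. For $d=2$, bound the minimum by $9/10$ of its first entry plus $1/10$ of its second. For $d\ge3$, bound it by its first entry. The new value of $V$ is then at most a linear form in the old $P,Q,U$ with the following coefficients.

| $d$ | $P$ | $Q$ | $U$ |
|---|---|---|---|
| $0$ | $29$ | $41$ | $9$ |
| $1$ | $70$ | $82$ | $29$ |
| $2$ | $154$ | $160$ | $68$ |
| $\ge3$ | $21d^2+40d-13$ | $42d+82$ | $21d+29$ |

Each row is at most $1.98^{\,d+1}(20,21,9)$. This is a direct check for $d\le3$, and from then on each entry grows by a factor less than $1.98$ when $d$ increases by one.

If $d_0$ derivatives precede the first stage, the initial value is $V=20+21d_0\le20\cdot1.98^{\,d_0+1}$. At the end, therefore, $20p_{n+1}\le V\le20\cdot1.98^{\,n+1}$. Now apply (5.2). ∎

### 5.5 A single operator

So far the unfavourable operator depends on $\eta$. A diagonal construction, of the kind used for scalar functions in [3, 6], removes this dependence.

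**Corollary 2** *Let $X=\ell^2$, and consider a method whose choices depend only on the starting point and the answers. Let $\bar p$ be an upper bound from Corollary 1, Theorem 3 or Theorem 4 that applies to its evaluations. There are a $C^\infty$ operator $F$, a zero $x^*$ with $F'(x^*)$ invertible, and starting points $x^{(m)}\to x^*$ whose outputs $z^{(m)}$ satisfy*
$$\|z^{(m)}-x^*\|\big/\|x^{(m)}-x^*\|^p\to\infty\qquad\text{for every }p>\bar p.$$

*Proof* These bounds used only polynomial terms $f_l$. Repeat their construction, starting run $m$ at the zero $x^{(m)}$ left by the preceding runs. Centre the coordinates there, keep all earlier terms, and choose each new direction orthogonal to all earlier directions as well.

Let $\Pi$ project onto the directions of the earlier runs. Each of their query points $y$ has $\Pi(y-x^{(m)})\ne0$, because every $\sigma_l$ is nonzero. Multiply each new term by $\chi(\Pi(x-x^{(m)})/\rho)$, as in Theorem 2. Choose $\rho$ from $n+1$ small dyadic radii fixed before the run, so that this factor vanishes near all queries of earlier runs and is constant near the earlier queries of the current run. The factor equals $1$ at every subsequent zero. So all answers and all estimates for the $\sigma_l$ are preserved.

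Choose $\kappa_m\le1$ so that the terms of run $m$ have total $C^m$ norm at most $2^{-m-2}$ on $B(0,m)$. Their sum over all runs defines a $C^\infty$ operator with $\|F'-I\|\le1/4$ on the unit ball. The error of run $m$ is at least $c_m\eta_m^{\bar p}$, where $c_m>0$ is fixed before $\eta_m$ is chosen.

Take $\eta_1$ small, $\eta_m\le\eta_{m-1}/2$, and $c_m\eta_m^{-1/m}\ge m$. Then $0<\|x^{(m)}-x^*\|\le2(n+1)\eta_m$, and the assertion follows. ∎

## 6 Examples

For $a=b=1$, the node in (1.3) is $\theta_1=1/3$, which is the shift in (1.2). For $a=b=2$, the nodes are $\tfrac12\pm\tfrac{\sqrt3}6$. This method has order ten with five evaluations when $F^{(5)}$ is Lipschitz continuous.

The table lists maximal orders with one Jacobian. The first three rows follow from Theorem 2 and (4.2), for $\dim X\ge2n+2$. The last row is the scalar result of [6, 8].

| Evaluations $n$ | 4 | 5 | 6 | 7 | 8 |
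|---|---|---|---|---|---|
| No higher derivatives | 4 | 5 | 6 | 7 | 8 |
| Higher derivatives, $r=3$, $\omega(t)=Lt^q$ | $5+q$ | $7+2q$ | $9+3q$ | $11+4q$ | $13+5q$ |
| Higher derivatives, $r\ge n+1$ | 6 | 10 | 15 | 21 | 28 |
| Scalar analytic equations | 8 | 16 | 32 | 64 | 128 |

The mixed Hammerstein equations that motivate [11] have $r=3$ and $\omega(t)=\sum L_it^{q_i}$, with $L_i>0$ and $q_i\in[0,1]$. This modulus is concave, so the second row applies with $q=\min q_i$. Thus, on the class of all operators satisfying these conditions, no step with four evaluations and one Jacobian can improve the exponent $5+q$ of [11]. No amount of additional smoothness raises it above six.

Theorem 3 does not determine the exact maximal order for $c\ge2$, and we do not expect the constant $1.98$ in Theorem 4 to be sharp.

## References

1. Atkinson, K., Sharma, A.: A partial characterization of poised Hermite–Birkhoff interpolation problems. SIAM J. Numer. Anal. **6**, 230–235 (1969)
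2. Brent, R.P.: Some high-order zero-finding methods using almost orthogonal polynomials. J. Austral. Math. Soc. Ser. B **19**, 1–29 (1975)
3. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)
6. Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)
7. Jang, U., Ryu, E.K.: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026)
8. Kung, H.T., Traub, J.F.: Optimal order of one-point and multipoint iteration. J. ACM **21**, 643–651 (1974)
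9. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
10. Ullah, M.Z., Serra-Capizzano, S., Ahmad, F.: An efficient multi-step iterative method for computing the numerical solution of systems of nonlinear equations associated with ODEs. Appl. Math. Comput. **250**, 249–259 (2015)
11. Wang, X., Shi, D., Kou, J.: Convergence analysis for a family of improved super-Halley methods under general convergence condition. Numer. Algor. **65**, 339–354 (2014)
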